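\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\pbb}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\title{Stability and Generalization for Minimax Problems:\\ A Short Proof by a Gaussian Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

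\begin{document}
\maketitle

\begin{abstract}
Lei, Yang, Yang and Ying (2021) showed that stable minimax learners generalize, in expectation and with high probability. Their high-probability bounds rest on a moment inequality of Bousquet, Klochkov and Zhivotovskiy, whose known proofs use a multiscale decomposition, a second-moment count of random fixed points, or interpolation of operators. In this paper, we give a short and self-contained proof of all five parts of their theorem that invokes no concentration inequality. We choose the training set from a double sample by the signs of a Gaussian vector, and shift that vector by the loss differences. Stability makes the shift injective on a set of probability at least one half, and the bound follows because the Gaussian density integrates to one. The proof also removes the factor $\log n$ from the theorem. Along the way we correct two hypotheses of the printed statement and show by examples that it fails without corrections.
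\end{abstract}

\section{Introduction}

Adversarial training, generative modeling and AUC maximization all lead to minimax problems whose objective is an expectation over unknown data. A learner sees only a finite sample, so one has to know whether a solution of the empirical problem remains good for the population problem. Algorithmic stability answers this question in terms of how much the output moves when one example is replaced.

For minimax problems, this answer is Theorem~1 of Lei, Yang, Yang and Ying~\cite{lei}, on which their risk bounds for stochastic gradient methods are built. It has three parts in expectation and two with high probability, and nearly all of the difficulty lies in the last two. One of them is quoted from Bousquet, Klochkov and Zhivotovskiy~\cite{bkz}. The other is reduced to the main moment inequality of the same paper. A complete proof along these lines therefore includes a proof of that inequality.

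In this paper, we prove the theorem from first principles. Table~\ref{tab:summary} compares the available arguments. Our contributions are the following.

\medskip
\noindent 1. We derive the high-probability bound for stable algorithms from a union bound, a piecewise translation of $\rbb^n$, and the inequalities of Jensen and Markov. The whole argument takes about a page (Appendix~\ref{sec:proof-hp}) and loses no factor $\log n$.

\smallskip
\noindent 2. We obtain each part of the minimax theorem by choosing one real-valued function and bounding its sensitivity. No error decomposition specific to minimax problems is needed.

\smallskip
\noindent 3. We correct an order of arguments in the hypothesis of Part (a), and state Part (d) under the stability condition that its original proof uses. Both parts are false as printed.

\medskip
After reviewing earlier work, we fix notation in Section~\ref{sec:problem}. Section~\ref{sec:stab} states the minimax theorem, Section~\ref{sec:hp} states the concentration bound behind it, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{sec:proof-main} and~\ref{sec:proof-hp} contain the complete proof. Appendices~\ref{sec:examples} and~\ref{sec:general} give the examples and an extension, and are not used in the proof.

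\subsection{Related Work}

We begin with minimax learning. Stability was studied for empirical saddle points in~\cite{zhang} and for gradient-based learners in~\cite{farnia}. The theorem of~\cite{lei} applies to arbitrary algorithms and several notions of risk. Bounds in expectation without strong concavity were later given in~\cite{ozdaglar}.

We turn to high-probability bounds for an $\epsilon$-uniformly stable algorithm. The bound of Bousquet and Elisseeff~\cite{be} contains a term of order $\epsilon\sqrt n$. Feldman and Vondr\'ak~\cite{fv18,fv19} reduced the factor $\sqrt n$ to logarithmic factors, and~\cite{bkz} gave a simpler proof with a single $\log n$. Nguyen-Cung and Nguyen~\cite{nn1} removed this logarithm. In a second paper~\cite{nn2} they gave a different proof, valid in Hilbert spaces, together with matching lower bounds. The rate in Theorem~\ref{thm:hp} below is thus due to them, and our contribution is its proof. The argument closest to ours is that of~\cite{nn1}. Remark~\ref{rem:credit} explains what the two share.

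\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|p{9.2cm}|c|}
\hline
Reference & Ingredients & Stability term\\ \hline
\cite{lei} with \cite{bkz} & Centered surrogates; dyadic partitions of the sample; McDiarmid and Marcinkiewicz--Zygmund inequalities at each scale & $\epsilon\log n\log(1/\delta)$\\ \hline
\cite{nn1} & Doubly centered surrogates; second factorial moment of a fixed-point count; Poincar\'e and McDiarmid inequalities; transfer from the cube with a centering correction & $\epsilon\log(1/\delta)$\\ \hline
\cite{nn2} & Doubly centered surrogates; Hoeffding decomposition; weak type $(1,1)$ estimate; Marcinkiewicz interpolation & $\epsilon\log(1/\delta)$\\ \hline
This work & Double sample; union bound; injective shift of a Gaussian vector & $\epsilon\log(1/\delta)$\\ \hline
\end{tabular}
\caption{Proofs of the high-probability bound for stable algorithms. Surrogates are the functions, obtained by resampling one example, that replace the terms of the generalization error in~\cite{bkz}.\label{tab:summary}}
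\end{table}

\section{Problem Formulation\label{sec:problem}}

We work in the setting of~\cite{lei}. The parameter sets $\wcal,\vcal\subseteq\rbb^d$ are nonempty, closed and convex, as is implicit there. A dataset $S=(z_1,\ldots,z_n)$ consists of independent draws from a distribution $\pbb$ on $\zcal$, and $[n]=\{1,\ldots,n\}$. For a loss $f:\wcal\times\vcal\times\zcal\to\rbb$, put
\[
F(\bw,\bv)=\ebb_{z\sim\pbb}[f(\bw,\bv;z)],\qquad F_S(\bw,\bv)=\frac1n\sum_{i=1}^nf(\bw,\bv;z_i).
\]
An algorithm $A$ for $\min_\bw\max_\bv F(\bw,\bv)$ returns $A(S)=(A_\bw(S),A_\bv(S))$. It may use a random seed that is independent of the data, and runs on different datasets share this seed. We write $\ebb_A$ for expectation over the seed, while $\ebb$ and $\Pr$ refer to all randomness. As usual, all quantities are assumed measurable and all losses integrable.

\begin{definition}[Risks]
The primal risk, the strong primal-dual (PD) risk and the weak PD risk of a possibly random model $(\bw,\bv)$ are
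\begin{gather*}
R(\bw)=\sup_{\bv'\in\vcal}F(\bw,\bv'),\qquad
\triangle^s(\bw,\bv)=R(\bw)-\inf_{\bw'\in\wcal}F(\bw',\bv),\\
\triangle^w(\bw,\bv)=\sup_{\bv'\in\vcal}\ebb[F(\bw,\bv')]-\inf_{\bw'\in\wcal}\ebb[F(\bw',\bv)].
\end{gather*}
Replacing $F$ by $F_S$ gives the empirical risks $R_S$, $\triangle^s_S$ and $\triangle^w_S$.
\end{definition}

A function $g$ is $\rho$-strongly convex if $g-\frac\rho2\|\cdot\|_2^2$ is convex, and $\rho$-strongly concave if $-g$ is $\rho$-strongly convex. We call $F$ $\rho$-SC-SC if it is $\rho$-strongly convex in $\bw$ and $\rho$-strongly concave in $\bv$.

\begin{assumption}\label{ass:lip}
For all $\bw,\bv,z$, both $\|\nabla_\bw f(\bw,\bv;z)\|_2$ and $\|\nabla_\bv f(\bw,\bv;z)\|_2$ are at most $G$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For all $z$, the gradient of $(\bw,\bv)\mapsto f(\bw,\bv;z)$ is $L$-Lipschitz.
\end{assumption}

\section{From Stability to Generalization\label{sec:stab}}

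Two datasets are \emph{neighbors} if they agree in all but at most one position.

\begin{definition}[Stability]\label{def:stab}
Each condition below is required for all neighbors $S,S'$.
\begin{enumerate}[label=(\alph*)]
\item $A$ is $\epsilon$-weakly-stable if, for all $\bw',\bv',z$,
\[
\ebb_A\big[f(A_\bw(S),\bv';z)-f(A_\bw(S'),\bv';z)\big]+\ebb_A\big[f(\bw',A_\bv(S');z)-f(\bw',A_\bv(S);z)\big]\le\epsilon.
\]
\item $A$ is $\epsilon$-argument-stable in expectation if $\ebb_A\|A(S)-A(S')\|_2\le\epsilon$. Its primal component $A_\bw$ is $\epsilon$-argument-stable almost surely (a.s.) if $\|A_\bw(S)-A_\bw(S')\|_2\le\epsilon$ a.s.
\item $A$ is $\epsilon$-uniformly-stable a.s.\ if $\sup_z|f(A(S);z)-f(A(S');z)|\le\epsilon$ a.s.
\end{enumerate}
\end{definition}

The following is Theorem~1 of~\cite{lei}, with sharper bounds in the last two parts and the corrections described in Remark~\ref{rem:corrections}. It is proved in Appendix~\ref{sec:proof-main}.

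\begin{theorem}\label{thm:main}
Let $A$ be a randomized algorithm, $\epsilon,\rho,M>0$ and $\delta\in(0,1)$. In Parts (b)--(d), let Assumptions~\ref{ass:lip} and~\ref{ass:smooth} hold and put $K=(1+L/\rho)G$.
\begin{enumerate}[label=(\alph*)]
\item If $A$ is $\epsilon$-weakly-stable, then $\triangle^w(A(S))-\triangle^w_S(A(S))\le\epsilon$.
\item If $A$ is $\epsilon$-argument-stable in expectation and $F$ is $\rho$-strongly concave in $\bv$, then
\[
\ebb\big[R(A_\bw(S))-R_S(A_\bw(S))\big]\le K\epsilon.
\]
\item If $A$ is $\epsilon$-argument-stable in expectation and $F$ is $\rho$-SC-SC, then
\[
\ebb\big[\triangle^s(A(S))-\triangle^s_S(A(S))\big]\le\sqrt2K\epsilon.
\]
\item If $A_\bw$ is $\epsilon$-argument-stable a.s., $F$ is $\rho$-strongly concave in $\bv$ and $|f|\le M$, then with probability at least $1-\delta$
\[
R(A_\bw(S))-R_S(A_\bw(S))\le22K\epsilon\log(4/\delta)+4M\sqrt{\log(4/\delta)/n}.
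\]
\item If $A$ is $\epsilon$-uniformly-stable a.s.\ and $|f|\le M$, then with probability at least $1-\delta$
\[
\big|F(A(S))-F_S(A(S))\big|\le22\epsilon\log(4/\delta)+4M\sqrt{\log(4/\delta)/n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a)--(c) have the same constants as in~\cite{lei}. The stability terms given there for Parts (d) and (e) are of order $GL\rho^{-1}\epsilon\log n\log(1/\delta)$ and $\epsilon\log n\log(1/\delta)$. Unless $\vcal$ is a single point we have $\rho\le L$, so $K\le2GL/\rho$. Both terms therefore improve by a factor $\log n$.
\end{remark}

\begin{remark}\label{rem:corrections}
Our hypotheses differ from the printed ones in two places. First, the definition of weak stability in~\cite{lei} has $S$ and $S'$ interchanged in the second expectation, matching a sign slip in the proof there. The estimates used in~\cite{lei} to verify weak stability are symmetric in $S$ and $S'$, so they apply to either order. Second, Part (d) is printed under uniform stability, whereas its proof uses $\|A_\bw(S)-A_\bw(S')\|_2\le\epsilon$. We assume exactly this inequality. Appendix~\ref{sec:examples} gives a counterexample to each printed version.
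\end{remark}

\section{Concentration by a Gaussian Shift\label{sec:hp}}

By a \emph{score} we mean a real function $h(S;z)$ of a dataset and an example, which may also depend on the seed. Its generalization gap is
\[
\Gamma_h(S)=\ebb_{z\sim\pbb}[h(S;z)]-\frac1n\sum_{i=1}^nh(S;z_i).
\]
Parts (d) and (e) are two instances of the next theorem, proved in Appendix~\ref{sec:proof-hp}.

\begin{theorem}\label{thm:hp}
Let $\gamma,M>0$ and $\delta\in(0,1)$. Let $h$ be a score with $|h|\le M$ such that, for all neighbors $S,S'$, we have $\sup_z|h(S;z)-h(S';z)|\le\gamma$ a.s. Then with probability at least $1-\delta$
\[
|\Gamma_h(S)|\le22\gamma\log(4/\delta)+4M\sqrt{\log(4/\delta)/n}.
\]
\end{theorem}

\begin{remark}
We explain the idea. For a standard Gaussian vector $\xi$ and a fixed $u$, the identity $\ebb\exp(\langle\xi,u\rangle-\|u\|_2^2/2)=1$ says that a translated density has mass one. We need this for a vector $u$ of loss differences, which depends on the signs of $\xi$. Each orthant is then translated by its own vector, and the only obstacle is that the images may overlap. Two orthants differing in $k$ signs have shifts that differ by $O(k/n)$ in each coordinate, so an overlap requires $k$ coordinates of size $O(k/n)$. We discard all points with this property. This costs at most half of the mass. It does not bias the training set, since only the magnitudes $|\xi_i|$ are involved.
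\end{remark}

\begin{remark}\label{rem:credit}
Selecting a dataset from a double sample by random signs is classical symmetrization; see~\cite{sz} for its use with learning algorithms. Nonlinear shifts of Gaussian measures are also classical~\cite{ramer}, and Lemma~\ref{lem:shift} is modeled on that change of variables.

The proof in~\cite{nn1} also uses a double sample. It bounds the expected number of fixed points of a random threshold map on the cube, controlling pairs of fixed points at distance $k$ by $\binom nk(ck/n)^k\le(ec)^k$. Our union bound is this same estimate, and the preimages of a point under our shift correspond to fixed points of such a map. Three things are different here. We remove the overlaps instead of counting them, so no second moment is needed. The Gaussian density gives an exponential moment directly, with no comparison to a product and no smallness condition on the shift. Finally, $u_i$ may depend on the $i$th sign, so the lemma applies to the losses themselves and all centering steps disappear.

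The inequality of~\cite{nn1} is more general than Theorem~\ref{thm:hp}, since it assumes a bound only on conditional means. Appendix~\ref{sec:general} recovers it, up to constants, by a short additional argument.
\end{remark}

\section{Conclusion\label{sec:conclusion}}

We gave an elementary proof of the theorem connecting stability and generalization for minimax learners, with no factor $\log n$ in its high-probability parts. The minimax structure enters only through the choice of a score, and concentration comes from the injectivity of one map. We have not optimized the constants. It would be interesting to know whether a similar shift yields the Hilbert space bounds with unequal sensitivities of~\cite{nn2}.

\appendix

\section{Proof of Theorem~\ref{thm:main}\label{sec:proof-main}}

The bounds in expectation use the standard resampling argument~\cite{be}.

\begin{lemma}\label{lem:mean}
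If $\ebb_A[h(S;z)-h(S';z)]\le\gamma$ for all neighbors $S,S'$ and all $z$, then $\ebb[\Gamma_h(S)]\le\gamma$.
\end{lemma}
\begin{proof}
Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $\tilde z_i$. It has the law of $S$ and is independent of $z_i$. Hence $\ebb[\Gamma_h(S)]=\frac1n\sum_i\ebb[h(S^{(i)};z_i)-h(S;z_i)]\le\gamma$.
\end{proof}

\subsection{Proof of Part (a)}

Fix $\bw',\bv'$ and take $h(S;z)=f(A_\bw(S),\bv';z)-f(\bw',A_\bv(S);z)$. Weak stability is the hypothesis of Lemma~\ref{lem:mean} with $\gamma=\epsilon$, so
\[
\ebb\big[F(A_\bw(S),\bv')-F(\bw',A_\bv(S))\big]\le\ebb\big[F_S(A_\bw(S),\bv')-F_S(\bw',A_\bv(S))\big]+\epsilon.
\]
Take the supremum over $\bw',\bv'$ on both sides.\qed

\subsection{Proof of Part (b)}

By strong concavity, $F(\bw,\cdot)$ has a unique maximizer $\bv^*(\bw)$ on $\vcal$. As in~\cite{lei}, we use the fact that $\bv^*$ is $(L/\rho)$-Lipschitz~\cite{lin}. To check it, write $\bv=\bv^*(\bw)$ and $\bv'=\bv^*(\bw')$. Strong concavity, the first-order optimality of $\bv$ and $\bv'$, and smoothness give in turn
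\begin{align*}
\rho\|\bv-\bv'\|_2^2&\le\langle\nabla_\bv F(\bw,\bv')-\nabla_\bv F(\bw,\bv),\bv-\bv'\rangle\\
&\le\langle\nabla_\bv F(\bw,\bv')-\nabla_\bv F(\bw',\bv'),\bv-\bv'\rangle\le L\|\bw-\bw'\|_2\|\bv-\bv'\|_2.
\end{align*}
By Assumption~\ref{ass:lip}, the score $h_1(S;z)=f\big(A_\bw(S),\bv^*(A_\bw(S));z\big)$ therefore satisfies
\begin{equation}\label{eq:sens}
|h_1(S;z)-h_1(S';z)|\le K\|A_\bw(S)-A_\bw(S')\|_2.
\end{equation}
Since $R(\bw)=F(\bw,\bv^*(\bw))$ and $R_S(\bw)\ge F_S(\bw,\bv^*(\bw))$, we also have
\begin{equation}\label{eq:dom}
R(A_\bw(S))-R_S(A_\bw(S))\le\Gamma_{h_1}(S).
\end{equation}
Apply Lemma~\ref{lem:mean} to $h_1$ with $\gamma=K\epsilon$.\qed

\subsection{Proof of Part (c)}

Let $\bw^*(\bv)$ minimize $F(\cdot,\bv)$ and put $h_2(S;z)=-f\big(\bw^*(A_\bv(S)),A_\bv(S);z\big)$. This is the score $h_1$ for the loss $-f$ with the two players exchanged. Adding \eqref{eq:sens} and \eqref{eq:dom} to their counterparts for $h_2$, we find that $h=h_1+h_2$ satisfies
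\[
|h(S;z)-h(S';z)|\le\sqrt2K\|A(S)-A(S')\|_2,\qquad\triangle^s(A(S))-\triangle^s_S(A(S))\le\Gamma_h(S).
\]
Apply Lemma~\ref{lem:mean} with $\gamma=\sqrt2K\epsilon$.\qed

\subsection{Proof of Parts (d) and (e)}

For Part (d), apply Theorem~\ref{thm:hp} to $h_1$, with $\gamma=K\epsilon$ by \eqref{eq:sens}, and use \eqref{eq:dom}. For Part (e), apply it to $h(S;z)=f(A(S);z)$ with $\gamma=\epsilon$.\qed

\section{Proof of Theorem~\ref{thm:hp}\label{sec:proof-hp}}

\subsection{An Injective Shift}

Let $\xi$ be a standard Gaussian vector in $\rbb^n$, with density $\phi$. Write $\sgn x\in\{\pm1\}^n$ for the vector of signs of $x$, with $\sgn0=1$. Put $\theta=1/(8n)$ and
\[
\ecal=\big\{x\in\rbb^n:\text{ for every $k\in[n]$, fewer than $k$ coordinates satisfy }|x_i|\le k\theta\big\}.
\]
We have $\Pr(|\xi_i|\le t)\le\sqrt{2/\pi}\,t\le0.8t$ and $\binom nk\le(en/k)^k$. A union bound gives
\begin{equation}\label{eq:union}
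\Pr(\xi\notin\ecal)\le\sum_{k=1}^n\binom nk\Big(\frac k{10n}\Big)^k\le\sum_{k\ge1}\Big(\frac e{10}\Big)^k<\frac12.
\end{equation}
By symmetry, $\mu:=\ebb\big[|\xi_i|\bigm|\xi\in\ecal\big]$ does not depend on $i$. Increasing $|x_i|$ never takes a point out of $\ecal$. So, given the other coordinates, the condition $\xi\in\ecal$ restricts $|\xi_i|$ to an upper half-line, which cannot lower its mean. Thus $\mu\ge\ebb|\xi_i|=\sqrt{2/\pi}>3/4$.

\begin{lemma}\label{lem:shift}
Let $u:\{\pm1\}^n\to\rbb^n$ be such that flipping one sign changes each coordinate of $u$ by at most $\theta$. Then
\[
\ebb\Big[\exp\Big(\langle\xi,u(\sgn\xi)\rangle-\tfrac12\|u(\sgn\xi)\|_2^2\Big)\Bigm|\xi\in\ecal\Big]\le2.
\]
\end{lemma}
\begin{proof}
The map $\Psi(x)=x-u(\sgn x)$ is injective on $\ecal$. Indeed, let $x,y\in\ecal$ satisfy $\Psi(x)=\Psi(y)$, and suppose that their signs differ in exactly $k$ coordinates. Then
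\[
\|x-y\|_\infty=\|u(\sgn x)-u(\sgn y)\|_\infty\le k\theta.
\]
In each of these $k$ coordinates, $|x_i|\le|x_i-y_i|\le k\theta$. Since $x\in\ecal$, this forces $k=0$, and so $x=y$.

Thus $\Psi$ translates the parts of $\ecal$ in the $2^n$ orthants onto disjoint sets. Hence
\[
\int_\ecal e^{\langle x,u(\sgn x)\rangle-\frac12\|u(\sgn x)\|_2^2}\phi(x)\,dx=\int_\ecal\phi(\Psi(x))\,dx=\int_{\Psi(\ecal)}\phi(y)\,dy\le1.
\]
Divide by $\Pr(\xi\in\ecal)$ and use \eqref{eq:union}.
\end{proof}

\subsection{Application to a Double Sample}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Put $\ell=\log(4/\delta)$ and $\lambda=\big(16n\gamma+M\sqrt{2n/\ell}\big)^{-1}$. Draw $2n$ examples $z_i^{+},z_i^{-}$, $i\in[n]$, from $\pbb$, independently of each other, of $\xi$ and of the seed. For $\sigma\in\{\pm1\}^n$ define
\[
S_\sigma=(z_1^{\sigma_1},\ldots,z_n^{\sigma_n}),\qquad u_i(\sigma)=\lambda\big(h(S_\sigma;z_i^-)-h(S_\sigma;z_i^+)\big).
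\]
Then $\frac12\|u(\sigma)\|_2^2\le2n\lambda^2M^2$. Flipping one sign replaces $S_\sigma$ by a neighbor, and so changes each $u_i$ by at most $2\lambda\gamma\le\theta$. Almost surely this holds for all of the finitely many flips at once. Lemma~\ref{lem:shift} therefore applies conditionally on the $2n$ examples and the seed.

Now take $\sigma=\sgn\xi$, and write $S=S_\sigma=(z_1,\ldots,z_n)$ and $\tilde S=S_{-\sigma}=(\tilde z_1,\ldots,\tilde z_n)$. For every value of $\xi$, the pair $(S,\tilde S)$ has law $\pbb^{2n}$. Hence $S$, $\tilde S$, $\xi$ and the seed are independent. Moreover,
\[
\langle\xi,u(\sgn\xi)\rangle=\lambda\sum_{i=1}^n|\xi_i|\big(h(S;\tilde z_i)-h(S;z_i)\big).
\]
Given $S$, the seed and the event $\xi\in\ecal$, the right-hand side has mean $\lambda\mu n\Gamma_h(S)$. By Jensen's inequality and Lemma~\ref{lem:shift},
\begin{equation}\label{eq:mgf}
\ebb\,e^{\lambda\mu n\Gamma_h(S)}\le\ebb\big[e^{\langle\xi,u(\sgn\xi)\rangle}\bigm|\xi\in\ecal\big]\le2e^{2n\lambda^2M^2}.
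\end{equation}
By Markov's inequality, outside an event of probability at most $2e^{-\ell}=\delta/2$,
\[
\mu\Gamma_h(S)\le\frac\ell{n\lambda}+2\lambda M^2\le16\gamma\ell+2M\sqrt{2\ell/n}.
\]
The same holds for $-h$. Since $\mu>3/4$, the theorem follows.
\end{proof}

\section{Examples for Remark~\ref{rem:corrections}\label{sec:examples}}

\paragraph{Part (a).}
Let $\wcal=\vcal=[-1,1]$, let $z$ be uniform on $\{\pm1\}$, and let $f(w,v;z)=z(v-w)$. Let both components of $A(S)$ equal the sample mean $\bar z$. If $S$ and $S'$ are interchanged in the second expectation of Definition~\ref{def:stab}(a), the two expectations cancel. The printed condition thus holds for every $\epsilon>0$. However, $F=0$ and $F_S(w,v)=\bar z(v-w)$, so
\[
\triangle^w(A(S))-\triangle_S^w(A(S))=2\ebb[\bar z^2]=2/n.
\]
This violates the conclusion when $\epsilon<2/n$.

\paragraph{Part (d).}
Let $\wcal=\rbb$ and $\vcal=[0,1]$. Let an example $z=(z(j))_{j\in\mathbb Z}$ be a sequence of independent fair bits in $\{0,1\}$, and put
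\[
f(w,v;z)=v\,z(\lfloor w\rfloor)\sin^2(\pi w)-v^2/2.
\]
Then $|f|\le1$ and $F$ is $1$-strongly concave in $v$. Assumptions~\ref{ass:lip} and~\ref{ass:smooth} hold with absolute constants, because $\sin^2(\pi w)$ and its derivative vanish at the integers. Let $j$ be the least positive integer at which all $n$ training sequences vanish. It exists a.s., and we set $j=0$ otherwise. The output $A(S)=(j+\frac12,0)$ has $f(A(S);z)=0$ for all $S$ and $z$, so $A$ is $\epsilon$-uniformly-stable for every $\epsilon>0$. Yet for every $n$, almost surely,
\[
R(j+\tfrac12)-R_S(j+\tfrac12)=\max_{v\in[0,1]}\frac{v-v^2}2-\max_{v\in[0,1]}\frac{-v^2}2=\frac18.
\]
Uniform stability alone therefore does not control the primal generalization error.

\section{Extension to Weakly Interacting Sums\label{sec:general}}

Lemma~\ref{lem:shift} also gives the general inequality of~\cite{nn1}, in tail form and with different constants. Only in this appendix do we use McDiarmid's inequality~\cite{mcd}: if $X$ is a function of at most $n$ independent variables, each of which can change it by at most $2\beta$, then $\ebb e^{t(X-\ebb X)}\le e^{t^2n\beta^2/2}$ for all real $t$. Averaging over a centered Gaussian $t$ of variance $2s$ gives
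\begin{equation}\label{eq:square}
\ebb e^{s(X-\ebb X)^2}\le(1-2sn\beta^2)^{-1/2}\qquad\text{for }0\le2sn\beta^2<1.
\end{equation}

\begin{corollary}
Let $S=(z_1,\ldots,z_n)$ have independent coordinates, and let $\beta,M>0$ and $\delta\in(0,1)$. Suppose that integrable functions $g_1,\ldots,g_n$ satisfy $\ebb_{z_i}[g_i(S)]=0$ and $|\ebb[g_i(S)\mid z_i]|\le M$ a.s., and that changing $z_j$ for any $j\ne i$ changes $g_i$ by at most $\beta$. Then with probability at least $1-\delta$
\[
\Big|\sum_{i=1}^ng_i(S)\Big|\le44n\beta\log(4/\delta)+8M\sqrt{n\log(4/\delta)}.
\]
\end{corollary}
\begin{proof}
Use the construction of Appendix~\ref{sec:proof-hp} with $\gamma=\beta$, with $z_i^\pm$ distributed as $z_i$, and with
$u_i(\sigma)=\lambda\sigma_i\big(g_i(S_\sigma)-g_i(S_{\sigma^i})\big)$, where $\sigma^i$ is $\sigma$ with its $i$th sign flipped. This does not depend on $\sigma_i$, and any other flip changes it by at most $2\lambda\beta\le\theta$. At $\sigma=\sgn\xi$ we have $\xi_iu_i=\lambda|\xi_i|D_i$, where $D_i=g_i(S)-g_i(S^{(i)})$ and $\ebb[D_i\mid S]=g_i(S)$.

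Put $B_i=D_i-\ebb[D_i\mid z_i,\tilde z_i]$, so that $D_i^2/2\le4M^2+B_i^2$. By convexity and \eqref{eq:square}, applied given $(z_i,\tilde z_i)$ with $s=n\lambda^2\le1/(256n\beta^2)$,
\[
\ebb\,e^{\frac12\lambda^2\sum_iD_i^2}\le e^{4n\lambda^2M^2}\cdot\frac1n\sum_{i=1}^n\ebb\,e^{n\lambda^2B_i^2}\le2e^{4n\lambda^2M^2}.
\]
The vector $(D_1,\ldots,D_n)$ is independent of $\xi$. Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:shift} now give
\[
\ebb\,e^{\frac12\lambda\mu\sum_ig_i(S)}\le\ebb\big[e^{\frac12\langle\xi,u(\sgn\xi)\rangle}\bigm|\xi\in\ecal\big]\le\Big(2\,\ebb\,e^{\frac12\lambda^2\sum_iD_i^2}\Big)^{1/2}\le2e^{2n\lambda^2M^2}.
\]
This is \eqref{eq:mgf} with $\frac1{2n}\sum_ig_i(S)$ in place of $\Gamma_h(S)$, and the proof ends in the same way.
\end{proof}

\end{document}
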